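# Extrapolated Proximal Gradient Methods with Momentum Beyond One Half: A Cubic Stepsize Law for Sparse Nonconvex Minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether a small stepsize can replace the cap of $1/2$ on the momentum of nonconvex proximal gradient methods. For general regularizers it cannot. For regularizers that depend only on the support, such as the $\ell_0$ penalty and the cardinality constraint, we prove that every constant momentum $\sigma<1$ is admissible, with no restarts or objective evaluations. In each fixed dimension $n\ge3$, the largest safe stepsize is $\Theta((1-\sigma)^3/L)$ as $\sigma\to1$. Uniformly in the dimension, the same law holds up to a factor $\log\frac1{1-\sigma}$. Sufficiency holds for all $L$-smooth losses that are bounded below. Necessity already holds for a quadratic in three variables with condition number below two. As a consequence, the Lipschitz-free stepsize of AEPG and AEPG-SPIDER stabilizes any such momentum and gives complexities $\mathcal O(N\epsilon^{-2})$ and $\mathcal O(N+\sqrt N\epsilon^{-2})$.

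## 1 Introduction

The subject of this paper is the sparse minimization problem

$$\min_{\mathbf x\in\mathbb R^n}F(\mathbf x)\triangleq f(\mathbf x)+h(\mathbf x),\qquad f\triangleq\frac1N\sum_{j=1}^Nf_j,\qquad h(\mathbf x)\triangleq\pi(\operatorname{supp}\mathbf x).\tag{1}$$

Each $f_j$ is smooth and possibly nonconvex, and $\pi$ is a nondecreasing set function. We call such an $h$ a *support regularizer*. Examples are weighted $\ell_0$ penalties, cardinality constraints, and their group- and tree-structured versions.

**Adaptive Stepsizes from Iterate Differences.** The AEPG method of Yuan (2025) shrinks its stepsize according to the distance between successive iterates, an idea also used by Ene et al. (2021). Its momentum obeys $\sigma^t=\theta(1-\sigma^{t-1})\min(\mathbf v^t\div\mathbf v^{t+1})$, where $\theta<1$ and $\mathbf v^t$ is the inverse stepsize. Since $\mathbf v^t$ converges, $\sigma^t$ tends to $\theta/(1+\theta)<1/2$.

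AEPG therefore has two stabilizers: a cap on the momentum, and a stepsize that keeps falling while the iterates keep moving. This suggests our question. *Can the stepsize do the job alone, and how small must it become?*

**Inertial Methods with Nonconvex Proximal Terms.** For convex $h$, any $\sigma<1$ is admissible with a stepsize of order $(1-\sigma)/L$, or $1/L$ if $f$ is also convex (Wen et al., 2017). For nonconvex $h$, the analyses of Boţ et al. (2016) and Pock & Sabach (2016) require $\sigma<1/2$, however small the stepsize. Li & Lin (2015) allow larger momentum by comparing objective values with those of a second proximal step.

**Accelerated Hard Thresholding.** Khanna & Kyrillidis (2018) treat constant momentum when a restricted condition number is close to one. Wu et al. (2021) reduce the momentum when the support changes. Alcantara & Lee (2022) extrapolate only within a fixed coordinate subspace. We know of no published guarantee for general smooth losses with momentum near one and no such safeguard.

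Table 1: Admissible momentum $\sigma$ and stepsize $\eta$. Here $\Gamma=\min\{\sqrt n,\log_2\frac1{1-\sigma}\}$.

| | Regularizer | Momentum | Safeguard | Size of $\eta L$ |
|---|---|---|---|---|
| Wen et al. (2017) | convex | any $\sigma<1$ | none | order $1-\sigma$ |
| Pock & Sabach (2016) | nonconvex | $\sigma<1/2$ | none | below $\frac{1-2\sigma}{1+2\sigma}$ |
| Li & Lin (2015) | nonconvex | tends to 1 | objective values | below 1 |
| Wu et al. (2021), convex $f$ | $\ell_0$ penalty | tends to 1 | support tests | below 1 |
| AEPG, Yuan (2025) | nonconvex | limit below $1/2$ | none | adaptive |
| Theorems 3.3 and 4.1 | support | any $\sigma<1$ | none | order $(1-\sigma)^3/\Gamma$, sharp up to $\Gamma$ |
| Theorem 3.5 | support | any $\sigma<1$ | none | adaptive |

**Existing Challenges.** (i) The usual Lyapunov argument adds a multiple of the squared step to $F$. It cannot pass $1/2$, because it applies to all regularizers and the conclusion is false for some of them (Proposition 4.4). (ii) Extrapolation reads the reset of a coordinate to zero as a velocity. A coordinate reset from height $a$ can coast to about $-a/(1-\sigma)$, so a single reset can amplify the state. (iii) Coordinates are reset at different times, whereas smoothness only compares whole vectors at common times.

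**Contributions.** (***i***) We prove a dissipation inequality for one coordinate under arbitrary resets. It shows that stepsizes of order $(1-\sigma)^3/(\Gamma L)$ are safe (Section 3). (***ii***) We deduce that the AEPG stepsize needs neither a momentum cap nor a bounded domain on Problem (1), with or without variance reduction (Section 3). (***iii***) We construct cycles showing that the exponent 3 is optimal and that a structural assumption on $h$ is needed (Section 4).

The proofs adapt three known ideas: dissipation inequalities (Willems, 1972), cycles as certificates of nonconvergence (Lessard et al., 2016; Goujaud et al., 2023), and the variational Rademacher–Menshov argument (Lewko & Lewko, 2012).

**Notations.** We fix $\sigma\in[\frac12,1)$ and set

$$\gamma\triangleq1-\sigma,\qquad\Gamma\triangleq\min\{\sqrt n,\log_2(1/\gamma)\},\qquad\operatorname{Crit}(\mathbf x)\triangleq\operatorname{dist}(\mathbf 0,\partial F(\mathbf x)),$$

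where $\partial$ is the limiting subdifferential. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. Time intervals consist of integers, and $a_+\triangleq\max(a,0)$.

## 2 The Algorithms

Two assumptions are in force, except in Proposition 4.4.

**Assumption 2.1.** *The function $\pi$ takes values in $[0,\infty]$, is nondecreasing under inclusion, and has $\pi(\emptyset)=0$.*

**Assumption 2.2.** *Each $\nabla f_j$ is $L$-Lipschitz on $\mathbb R^n$, and $f$ is bounded below. After adding a constant, $f\ge0$.*

---

**Algorithm 1** Extrapolated proximal gradient with constant momentum

Choose $\mathbf x^{-1}\in\mathbb R^n$ and $\mathbf x^0\in\operatorname{dom}h$. Write $\mathbf d^t\triangleq\mathbf x^t-\mathbf x^{t-1}$. For $t=1,2,\dots$:

1. Set $\mathbf y^t=\mathbf x^{t-1}+\sigma\mathbf d^{t-1}$.
2. Compute a gradient estimate $\mathbf g^t$, and set $\mathbf z^t=\mathbf y^t-\eta_t\mathbf g^t$.
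3. Take $\mathbf x^t\in\arg\min_{\mathbf x}\ \eta_th(\mathbf x)+\frac12\|\mathbf x-\mathbf z^t\|^2$, breaking ties by any deterministic rule.

---

The gradient option is one of the following.

- *Full:* $\mathbf g^t=\nabla f(\mathbf y^t)$.
- *SPIDER* (Fang et al., 2018): let $q=\lceil\sqrt N\rceil$. If $q$ divides $t-1$, use the full gradient. Otherwise draw $q$ independent uniform indices $j$ and set $\mathbf g^t=\mathbf g^{t-1}+\frac1q\sum_j(\nabla f_j(\mathbf y^t)-\nabla f_j(\mathbf y^{t-1}))$.

The stepsize option is one of the following.

- *Fixed:* $\eta_t=\eta$.
- *Adaptive:* $\eta_t=1/v_t$, where $v_1=\underline v>0$, $\alpha>0$, and $v_{t+1}=v_t\sqrt{1+\alpha\|\mathbf d^t\|^2}$.

We write $\boldsymbol\nu^t\triangleq\mathbf g^t-\nabla f(\mathbf y^t)$ for the gradient error.

**Remark 2.3.** *With the adaptive option, Algorithm 1 is AEPG or AEPG-SPIDER with the global stepsize ($\beta=0$ in Yuan (2025)) and with the momentum recursion replaced by $\sigma^t\equiv\sigma$.*

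## 3 Iteration Complexity

The analysis has three stages. First, we study one coordinate with arbitrary resets. Second, we sum over the coordinates and use smoothness to control the forces acting on them. Third, we specialize the stepsize and the gradient option.

Motion is measured over windows of length $H\triangleq\lceil2600\gamma^{-2}\rceil$. For a real sequence $a$ on a finite interval $I$, define

$$\mathcal V_I(a)\triangleq\max\Big\{\sum_k(a_{t_k}-a_{s_k})^2:\ s_1<t_1\le s_2<t_2\le\cdots\text{ in }I,\ \ t_k-s_k\le H\Big\}.$$

### 3.1 Analysis for One Coordinate

**Lemma 3.1.** *(Proof in Section B.1, Dissipation under Arbitrary Resets.) Let real numbers $x_t,u_t$ satisfy, for $1\le t\le T$,*

$$z_t=x_{t-1}+\sigma d_{t-1}+u_t,\qquad x_t\in\{0,z_t\},$$

*where $d_t=x_t-x_{t-1}$. Let $b_t=1$ if $x_t\neq0$, and $b_t=0$ otherwise. Then*

$$\mathcal S\triangleq\sum_{t=1}^T\big[2u_td_t+(b_{t-1}-b_t)z_t^2\big]\ \ge\ c\gamma^3\mathcal V_{[0,T]}(x)-\frac C{\gamma^3}\big(\mathcal V_{[1,T]}(u)+u_1^2+u_T^2\big)-\frac C\gamma d_0^2 .$$

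In Algorithm 1, the sum of $\mathcal S$ over the coordinates is controlled by the decrease of $F$. The force $u$ varies roughly $\eta L$ times as much as $x$. Comparing $\gamma^3$ with $\gamma^{-3}(\eta L)^2$ leads to the cubic law.

### 3.2 Analysis for Fixed Stepsizes

The next lemma holds along every sample path, for arbitrary errors $\boldsymbol\nu^t$.

**Lemma 3.2.** *(Proof in Section B.2, Square-Summable Steps.) There are absolute constants $c_0\in(0,1]$ and $C_0$, with $18C_0c_0^2\le1$, such that the following holds. If $\eta_1\ge\dots\ge\eta_T>0$ and $\eta_1L\le c_0\gamma^3/\Gamma$, then*

$$\sum_{t=0}^T\|\mathbf d^t\|^2\le C_0\Big(\frac{\eta_1F(\mathbf x^0)}{\gamma^3}+\frac{\|\mathbf d^0\|^2}{\gamma^4}+\frac{\eta_1^2}{\gamma^6}\sum_{t=1}^T\|\boldsymbol\nu^t\|^2\Big).$$

**Theorem 3.3.** *(Proof in Section B.3, Iteration Complexity.) Use a fixed stepsize with $\eta L\le c_0\gamma^3/\Gamma$. For either gradient option,*

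$$\mathbb E\sum_{t\ge1}\operatorname{Crit}(\mathbf x^t)^2\le C\Big(\frac{F(\mathbf x^0)}{\gamma^3\eta}+\frac{\|\mathbf d^0\|^2}{\gamma^4\eta^2}\Big).$$

**Remark 3.4.** *Take $\mathbf x^{-1}=\mathbf x^0$ and the largest permitted $\eta$. Then $\min_{t\le T}\mathbb E\operatorname{Crit}(\mathbf x^t)\le\epsilon$ after $T=\mathcal O(\Gamma\gamma^{-6}LF(\mathbf x^0)\epsilon^{-2})$ iterations. These cost $NT$ component gradients with the full option and $\mathcal O(N+\sqrt NT)$ with SPIDER.*

### 3.3 Analysis for Adaptive Stepsizes

**Theorem 3.5.** *(Proof in Section B.4, Lipschitz-Free Iteration Complexity.) Use the adaptive stepsize with any $\alpha,\underline v>0$.*

**(a)** *With full gradients, $\sum_{t\ge1}\operatorname{Crit}(\mathbf x^t)^2\le A$, where $A$ depends only on $\sigma,\alpha,\underline v,L,F(\mathbf x^0)$ and $\|\mathbf d^0\|$.*

**(b)** *With SPIDER, for every $p\in(0,1)$ the same bound holds with probability at least $1-p$, where $A$ may also depend on $p$.*

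*An $\epsilon$-stationary iterate is therefore reached within $\mathcal O(N\epsilon^{-2})$ component gradients in case (a) and $\mathcal O(N+\sqrt N\epsilon^{-2})$ in case (b).*

**Remark 3.6.** *The constant $A$ is independent of $n$ and $N$. Our bound on it is exponential in its parameters, whereas the bound in Theorem 3.3 is polynomial.*

## 4 Sharpness

This section uses full gradients. We first show that the exponent 3 cannot be lowered.

**Theorem 4.1.** *(Proof in Section C.1, Cycles.) There is an absolute $\gamma_0>0$ with the following property. Let $\gamma\le\gamma_0$, and fix $\eta,L$ with $\eta L\ge100\gamma^3$. In each setting below, some instance has an eventually periodic run with stepsize $\eta$ and $\inf_{t\ge1}\operatorname{Crit}(\mathbf x^t)>0$.*

**(a)** *$n=3$, $h=\lambda\|\cdot\|_0$, and $f$ is a positive definite quadratic form with condition number below 2.*

**(b)** *$n=\mathcal O(\gamma^{-2})$, $h$ is a cardinality constraint, and $f$ is as in (a).*

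**(c)** *$n=4$, $h$ is a weighted $\ell_0$ penalty, $f$ is convex, and the run starts from rest: $\mathbf x^{-1}=\mathbf x^0$.*

Call $\bar\eta$ *safe* if, for every fixed stepsize $\eta\le\bar\eta$, every run on every $L$-smooth instance in $\mathbb R^n$ has $\operatorname{Crit}(\mathbf x^t)\to0$. Let $\eta_n^\star(\sigma)$ be the supremum of the safe values. Theorem 3.3 and Theorem 4.1(a), padded with zero coordinates, give the main result.

**Corollary 4.2.** *(Cubic Law.) For $n\ge3$ and $1-\sigma\le\gamma_0$,*

$$\frac{c_0\,(1-\sigma)^3}{L\,\min\{\sqrt n,\ \log_2\frac1{1-\sigma}\}}\ \le\ \eta_n^\star(\sigma)\ \le\ \frac{100\,(1-\sigma)^3}{L}.$$

**Remark 4.3.** *(i) Informally, the cycle is a relay. Let $\vartheta$ be the thresholding level. A coordinate that reaches $\vartheta$ at speed of order $\gamma\vartheta$ can be reset, re-enter with the opposite sign, and coast a distance $\vartheta/\gamma$. This changes the force on another coordinate by about $\eta L\vartheta/\gamma$ and drives it at speed $\eta L\vartheta/\gamma^2$. The relay can continue once $\eta L$ is of order $\gamma^3$. We do not claim that the cycle attracts nearby runs. (ii) Under a constant gradient, momentum multiplies the stepsize by $1/\gamma$. For safe stepsizes this product is $\mathcal O(\gamma^2/L)$, which decreases as $\sigma\to1$.*

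Next, we show that Assumption 2.1 cannot be dropped.

**Proposition 4.4.** *(Proof in Section C.2.) Let $\sigma\in(\frac12,1)$ and $\alpha,\underline v>0$. There are a convex 1-smooth $f\ge0$ and a compact semi-algebraic set in $\mathbb R^3$, with indicator $h$, such that some adaptive run has $\operatorname{Crit}(\mathbf x^t)\ge1/\sqrt2$ for all $t$.*

## 5 Conclusions

For support regularizers, the cap of $1/2$ on the momentum can be traded for a stepsize cubic in $1-\sigma$. The AEPG stepsize stabilizes such momentum without knowing $L$. We have not determined whether the logarithm in Corollary 4.2 is needed in high dimension. Rank constraints, additional box constraints and coordinate-wise stepsizes are not covered.

# Appendix

Appendix A collects auxiliary lemmas. Appendices B and C prove the results of Sections 3 and 4.

## A Relevant Lemmas

**Lemma A.1.** *The map $\sqrt{\mathcal V_I}$ is a seminorm, and $\mathcal V_I$ is superadditive over subintervals with disjoint interiors. With $\Delta a_t=a_t-a_{t-1}$,*

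$$\sum_t(\Delta a_t)^2\le\mathcal V_I(a)\le\min\Big\{H\sum_t(\Delta a_t)^2,\ \Big(\sum_t|\Delta a_t|\Big)^2,\ 4\sum_ta_t^2\Big\}.$$

*Proof.* The map $\sqrt{\mathcal V_I}$ is a maximum of seminorms, and admissible families on the subintervals can be concatenated. The lower bound uses unit intervals. The three upper bounds use, respectively, Cauchy–Schwarz, the triangle inequality, and the fact that each index is an endpoint of at most two intervals. ∎

**Lemma A.2.** *Suppose that sequences in $\mathbb R^n$ satisfy $\|\mathbf G^t-\mathbf G^s\|\le L\|\mathbf y^t-\mathbf y^s\|$ for all $s,t\in I$. Then their coordinates satisfy*

$$\sum_i\mathcal V_I(G_i)\le C\Gamma^2L^2\sum_i\mathcal V_I(y_i).$$

*Proof.* Let $Y=\sum_i\mathcal V_I(y_i)$. Every admissible family satisfies

$$\sum_k\|\mathbf G^{t_k}-\mathbf G^{s_k}\|^2\le L^2Y.\tag{2}$$

Hence $\mathcal V_I(G_i)\le L^2Y$ for each $i$, which gives the factor $n$.

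For the logarithmic factor, let $J=1+\lfloor\log_2H\rfloor\le C\log_2(1/\gamma)$. An interval of length at most $H$ splits into at most $2J$ dyadic intervals $[j2^k,(j+1)2^k]$ with $k<J$. By Cauchy–Schwarz,

$$\mathcal V_I(G_i)\le2J\sum_{k<J}\ \sum_{j:\,[j2^k,(j+1)2^k]\subseteq I}\big(G_i^{(j+1)2^k}-G_i^{j2^k}\big)^2 .$$

Summing over $i$ and applying (2) for each $k$ gives the bound $2J^2L^2Y$. ∎

**Lemma A.3.** *Let $\mathbf u^t=-\eta_t\mathbf g^t$, and let $b_i^t$ indicate $x_i^t\ne0$. Then $x_i^t\in\{0,z_i^t\}$, and*

$$\sum_i(b_i^{t-1}-b_i^t)(z_i^t)^2\le2\eta_t\big(h(\mathbf x^{t-1})-h(\mathbf x^t)\big),\tag{3}$$

$$2\langle\mathbf u^t,\mathbf d^t\rangle\le2\eta_t\big(f(\mathbf x^{t-1})-f(\mathbf x^t)\big)+\eta_tL\big(2\|\mathbf d^t\|^2+\|\mathbf d^{t-1}\|^2\big)+2\eta_t\|\boldsymbol\nu^t\|\|\mathbf d^t\|,\tag{4}$$

$$\operatorname{Crit}(\mathbf x^t)\le(L+1/\eta_t)\big(\|\mathbf d^t\|+\|\mathbf d^{t-1}\|\big)+\|\boldsymbol\nu^t\|.\tag{5}$$

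*Proof.* A small change in a nonzero coordinate leaves $h$ unchanged. Hence $x_i^t=z_i^t$ whenever $x_i^t\ne0$.

For (3), compare $\mathbf x^t$ in the proximal problem with the restriction of $\mathbf z^t$ to $\operatorname{supp}\mathbf x^{t-1}$. By monotonicity of $\pi$, the value of $h$ at this restriction is at most $h(\mathbf x^{t-1})$.

Inequality (4) follows from the descent lemma at $\mathbf x^{t-1}$ and the bound $\|\nabla f(\mathbf x^{t-1})-\nabla f(\mathbf y^t)\|\le L\|\mathbf d^{t-1}\|$.

Inequality (5) follows from the optimality condition $(\mathbf y^t-\mathbf x^t)/\eta_t-\mathbf g^t\in\partial h(\mathbf x^t)$. ∎

**Lemma A.4.** *Let $\mathcal F_t$ be generated by the samples of the first $t$ iterations. For every bounded stopping time $\tau$,*

$$\mathbb E\sum_{t=1}^\tau\|\boldsymbol\nu^t\|^2\le9L^2\,\mathbb E\sum_{t=0}^{\tau-1}\|\mathbf d^t\|^2 .$$

*Proof.* This is the usual SPIDER estimate with a stopping time. At a full-gradient step, $\boldsymbol\nu^t=\mathbf 0$. At any other step, given $\mathcal F_{t-1}$, the increment $\boldsymbol\nu^t-\boldsymbol\nu^{t-1}$ has mean zero and second moment at most $L^2\|\mathbf y^t-\mathbf y^{t-1}\|^2/q$. Since $\{t\le\tau\}\in\mathcal F_{t-1}$,

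$$\mathbb E[1_{t\le\tau}\|\boldsymbol\nu^t\|^2]\le\mathbb E[1_{t-1\le\tau}\|\boldsymbol\nu^{t-1}\|^2]+\tfrac{L^2}q\mathbb E[1_{t\le\tau}\|\mathbf y^t-\mathbf y^{t-1}\|^2].$$

Unroll this within each epoch and sum over $t$. Each increment is counted at most $q$ times. Finally, use $\mathbf y^t-\mathbf y^{t-1}=(1+\sigma)\mathbf d^{t-1}-\sigma\mathbf d^{t-2}$. ∎

## B Proofs for Section 3

### B.1 Proof of Lemma 3.1

Set $u_0\triangleq u_1$, $D\triangleq|d_0|$ and $\Omega\triangleq\max(|u_1|,|u_T|)$.

**Part (a): Excursions.** An *excursion* is a maximal block of consecutive indices in $[0,T]$ on which $x_t\ne0$. It is *initial* if it contains $0$, *final* if it contains $T$, and *interior* if it contains neither. Its *range* is the block together with the adjacent indices in $[0,T]$.

Ranges have disjoint interiors. A step $[t-1,t]$ that lies in no range has $x_{t-1}=x_t=0$ and contributes nothing. Thus $\mathcal S=\sum S$, where $S$ is the contribution of one range.

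When discussing one excursion, we shift time so that its range is $[0,m']$ and its last nonzero entry is $x_m$. Then $m'=m$ if it is final, and $m'=m+1$ otherwise. Put $\xi=0$ if it is final, and $\xi=x_m$ otherwise. Put $\iota=1$ if it is initial, and $\iota=0$ otherwise. Define

$$r=\sigma d_0,\qquad r'=-\sigma\xi,\qquad U=\max_{0\le j\le m'}|u_j|,\qquad\delta=\max_{\substack{0\le j,k\le m'\\|j-k|\le H}}|u_j-u_k|.$$

By Lemma A.1, $\sum\delta^2\le\mathcal V_{[1,T]}(u)$, where the sum runs over all excursions.

Let $e_0=0$ and $e_j=\sigma e_{j-1}+u_j$. Then $|e_j|\le U/\gamma$ for $j\le m'$, and

$$d_j=\sigma^{j-1}r+e_j\qquad(1\le j\le m).\tag{6}$$

For a non-final excursion, write $z\triangleq z_{m+1}=\xi+w$, where $w=\sigma d_m+u_{m+1}$. We claim that

$$\xi w\ge-|\xi|(U/\gamma+\iota|r|),\qquad z^2-r'^2\ge\gamma\xi^2-2|\xi|(U/\gamma+\iota|r|).\tag{7}$$

If the excursion is initial, the first bound follows from $w=\sigma^mr+e_{m+1}$. Otherwise $\xi=\sum_{j=1}^md_j$, so some $k\in[1,m]$ has $d_k\xi>0$. The first bound then follows from

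$$w=\sigma^{m+1-k}d_k+\sum_{j=k+1}^{m+1}\sigma^{m+1-j}u_j.$$

The second bound follows from the first and $1-\sigma^2\ge\gamma$.

Consecutive excursions are linked by the potential

$$P(r,u)\triangleq\begin{cases}(r^2-8\gamma^{-3}u^2)_+,&ru>0,\\ r^2,&ru\le0,\end{cases}\qquad\widetilde S\triangleq S+P(r,u_0)-P(r',u_{m'}).$$

At most one range starts at the original time $0$, and it has $|r|\le D$. For every other range, either $r=0$, or $(r,u_0)$ equals the pair $(r',u_{m'})$ of the preceding excursion. Since $0\le P(r,u)\le r^2$, we obtain

$$\mathcal S\ge\sum\widetilde S-D^2,\qquad\sum r^2\le\sum\xi^2+D^2.\tag{8}$$

Call an excursion *steady* if it is interior, $m<H$, and $U>2\delta$. Set $E=0$ for a steady excursion, and $E=\sum_{j=1}^me_j^2$ otherwise. Parts (b) and (c) prove that

$$\widetilde S\ge\frac\gamma{32}\xi^2-\frac\gamma{64}r^2+\gamma E-\frac C{\gamma^3}\delta^2-C\,1_{\text{not interior}}\Big(\frac{\Omega^2}{\gamma^3}+\frac{D^2}\gamma\Big).\tag{9}$$

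**Part (b): Steady excursions.** After changing all signs if necessary, $U/2<u_j\le U$ on $[0,m+1]$. Let $a\triangleq x_1=r+u_1$. Since $\sum_{j=1}^{m+1}d_j=0$, we have $\widetilde S=2W+Q$, where

$$W=\sum_{j=1}^m(u_j-u_{m+1})d_j,\qquad Q=z^2-a^2+P(r,u_0)-P(r',u_{m+1}).$$

All $e_j$ with $j\ge1$ are positive. By (6), the negative parts of the $d_j$ therefore sum to at most $|r|/\gamma$, and

$$\sum_{j=1}^m|d_j|\le|\xi|+2|r|/\gamma.\tag{10}$$

Young's inequality then gives

$$2|W|\le\tfrac\gamma{224}\xi^2+\tfrac\gamma{64}r^2+C\gamma^{-3}\delta^2.$$

Since $\frac1{28}-\frac1{224}=\frac1{32}$, it suffices to prove $Q\ge\gamma\xi^2/28$.

Let $p_j=x_j-\sigma x_{j-1}$ for $1\le j\le m$, and let $\bar p=p_m+u_{m+1}$. The recursion gives $p_j=p_{j-1}+u_j$ for $2\le j\le m$. Hence

$$a=p_1<\dots<p_m<\bar p,\qquad\xi=\sum_{j=1}^m\sigma^{m-j}p_j,\qquad z=\bar p+\sigma\xi.\tag{11}$$

*Case 1: $\xi>0$.* By (11), $\bar p>p_m\ge\gamma\xi$. Since $r'<0$, we have $P(r',u_{m+1})=r'^2$, and so

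$$Q=2\sigma\bar p\xi+\big[\bar p^2-a^2+P(r,u_0)\big].$$

If $a>0$, then $\bar p^2\ge a^2$. If $a<0$, then $r<a<0$ and $P(r,u_0)=r^2\ge a^2$. The bracket is nonnegative in both cases, so $Q\ge\gamma\xi^2$.

*Case 2: $\xi<0$.* By (11), $a<0$. Hence $|r|=|a|+u_1$ and

$$P(r,u_0)-a^2=r^2-a^2\ge u_1|r|.$$

Note also that $r'>0$. Suppose first that $P(r',u_{m+1})>0$. Then

$$Q\overset{①}{\ge}z^2-r'^2+2\gamma^{-3}U^2\overset{②}{\ge}\gamma\xi^2-2|\xi|U/\gamma+2\gamma^{-3}U^2\ge\tfrac\gamma2\xi^2,$$

where step ① uses $u_{m+1}>U/2$, and step ② uses (7).

Suppose instead that $P(r',u_{m+1})=0$, so that $Q\ge z^2+u_1|r|$. We bound $\bar p$ in two ways.

- By (7) and $\xi<0$, we have $\bar p=\gamma\xi+w\le U/\gamma$.
- We have $p_j\ge a+(j-1)U/2$. The weights $\sigma^{m-j}$ increase with $j$, so the weighted mean of $j-1$ is at least $(m-1)/2$. Thus $\xi<0$ forces $(m-1)U<4|a|$, and $\bar p\le a+mU\le3|a|+2u_1\le3|r|$.

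Multiplying the two bounds gives $\gamma\bar p_+^2\le3U|r|\le6u_1|r|$. Since $0<r'=\bar p-z\le\bar p_++|z|$, Cauchy–Schwarz yields

$$\xi^2/4\le r'^2\le(1+6/\gamma)\big(z^2+\gamma\bar p_+^2/6\big)\le7Q/\gamma.$$

This proves (9) for steady excursions.

**Part (c): All other excursions.** In general,

$$S=2\sum_{j=1}^mu_jd_j-(1-\iota)(r+u_1)^2+1_{\text{not final}}\,(z^2-2u_{m+1}\xi).$$

We have $\sum_{j=1}^mu_je_j=\sum_{j=1}^m(e_j-\sigma e_{j-1})e_j\ge\gamma E$. By (6), it follows that

$$\sum_{j=1}^mu_jd_j\ge\gamma E-|r|U/\gamma.$$

The definition of $P$ gives

$$P(r,u_0)-(1-\iota)(r+u_1)^2\ge-2|r|U-9\gamma^{-3}U^2.$$

Therefore

$$\begin{aligned}\widetilde S&\overset{①}{\ge}2\gamma E+\gamma\xi^2-3(|r|+|\xi|)U/\gamma-2\iota|\xi||r|-9\gamma^{-3}U^2\\&\overset{②}{\ge}2\gamma E+\tfrac\gamma2\xi^2-\tfrac\gamma{64}r^2-162\gamma^{-3}U^2-4\iota D^2/\gamma,\end{aligned}$$

where step ① uses (7), $P(r',\cdot)\le r'^2$ and $\gamma\le\frac12$, and step ② uses Young's inequality three times.

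It remains to absorb $162\gamma^{-3}U^2$. Since the excursion is not steady, one of three cases applies.

*Case 1: $U\le2\delta$.* Then (9) is immediate.

*Case 2: $m<H$ and the excursion is not interior.* Then $U\le\Omega+\delta$, and (9) follows.

*Case 3: $m\ge H$ and $U>2\delta$.* Choose $H$ consecutive indices $k+1,\dots,k+H$ in $[1,m]$, all within distance $H$ of an index where $|u_j|=U$. On these indices, $u_j$ has constant sign and $|u_j|>U/2$. Moreover,

$$\sum_{j=k+1}^{k+H}u_j=\gamma\sum_{j=k+1}^{k+H}e_j+\sigma(e_{k+H}-e_k).$$

Hence $\gamma\big|\sum_{j=k+1}^{k+H}e_j\big|\ge HU/2-2U/\gamma\ge HU/4$. Cauchy–Schwarz gives

$$\gamma E\ge\frac{HU^2}{16\gamma}\ge162\gamma^{-3}U^2,$$

and (9) follows.

**Part (d): Summation.** At most two excursions are not interior. Combining (8) and (9) gives

$$\mathcal S\ge\frac\gamma{128}\sum(\xi^2+r^2+E)-\frac C{\gamma^3}\big(\mathcal V_{[1,T]}(u)+\Omega^2\big)-\frac C\gamma D^2.\tag{12}$$

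On each range,

$$\mathcal V_{[0,m']}(x)\le C(\xi^2+r^2/\gamma^2+HE).$$

For a steady excursion, this follows from (10) and Lemma A.1. For any other, (6) writes $x$ as a sequence with increments $e_1,\dots,e_m$ plus a sequence of total variation at most $|\xi|+|r|/\gamma$, and Lemma A.1 applies to each summand.

Now consider any interval $[s,t]\subseteq[0,T]$. If $x$ has no zero in it, it lies in one range. Otherwise let $s'$ and $t'$ be its first and last zeros. Then

$$(x_t-x_s)^2\le2(x_{s'}-x_s)^2+2(x_t-x_{t'})^2,$$

and each of $[s,s']$ and $[t',t]$ is a single point or lies in one range. So $\mathcal V_{[0,T]}(x)$ is at most twice the sum of the variations over the ranges. Since $H\le C\gamma^{-2}$,

$$\gamma^3\mathcal V_{[0,T]}(x)\le C\gamma\sum(\xi^2+r^2+E).$$

Substituting this into (12) proves the lemma. ∎

### B.2 Proof of Lemma 3.2

Write $F_t=F(\mathbf x^t)$, $\ell=\eta_1L$ and $\mathbf G^t=\nabla f(\mathbf y^t)$. Let $\omega_t=\eta_t-\eta_{t+1}$ for $1\le t<T$, and $\omega_T=\eta_T$. These weights are nonnegative and sum to $\eta_1$. Define

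$$X=\|\mathbf d^0\|^2+\sum_i\mathcal V_{[0,T]}(x_i),\qquad B=\sum_{t=1}^T\omega_tF_t\ge0,\qquad\mathcal N=\eta_1^2\sum_{t=1}^T\|\boldsymbol\nu^t\|^2.$$

By Lemma A.1, $\sum_{t=0}^T\|\mathbf d^t\|^2\le X$. By Lemma A.3, each coordinate $i$ satisfies the hypotheses of Lemma 3.1. Let $\mathcal S_i$ be the corresponding sum.

First, adding (3) and (4) and summing by parts gives

$$\sum_i\mathcal S_i\le2\eta_1F_0-2B+3\ell X+2\sqrt{\mathcal NX}.\tag{13}$$

Second, we bound the variation of the force. For $1\le s<t\le T$,

$$\eta_tG_i^t-\eta_sG_i^s=\eta_t(G_i^t-G_i^s)+\sum_{k=s}^{t-1}\omega_k(G_i^k-G_i^s)-\sum_{k=s}^{t-1}\omega_kG_i^k.$$

The first two terms together have absolute value at most $\eta_1\max_{s\le k\le t}|G_i^k-G_i^s|$. Hence

$$\begin{aligned}\mathcal V_{[1,T]}(\eta G_i)+(\eta_TG_i^T)^2&\le2\eta_1^2\mathcal V_{[1,T]}(G_i)+2\Big(\sum_{k=1}^T\omega_k|G_i^k|\Big)^2\\&\le2\eta_1^2\mathcal V_{[1,T]}(G_i)+2\eta_1\sum_{k=1}^T\omega_k(G_i^k)^2.\end{aligned}$$

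Since $\mathbf y^t=\mathbf x^{t-1}+\sigma\mathbf d^{t-1}$, Lemma A.1 gives $\sum_i\mathcal V_{[1,T]}(y_i)\le10X$. Lemma A.2 then gives $\sum_i\mathcal V_{[1,T]}(G_i)\le C\Gamma^2L^2X$.

Since $f\ge0$ and $h\ge0$, we have $\|\nabla f\|^2\le2Lf\le2LF$. Therefore

$$\|\mathbf G^k\|^2\le4LF_k+4L^2(\|\mathbf d^k\|^2+\|\mathbf d^{k-1}\|^2),\qquad\|\mathbf G^1\|^2\le4LF_0+2L^2\|\mathbf d^0\|^2.$$

Write $\mathbf u^t=-\eta_t\mathbf G^t-\eta_t\boldsymbol\nu^t$, and apply the last bound of Lemma A.1 to the error term. We obtain

$$\sum_i\mathcal V_{[1,T]}(u_i)+\|\mathbf u^1\|^2+\|\mathbf u^T\|^2\le C\big(\Gamma^2\ell^2X+\ell B+\ell\eta_1F_0+\mathcal N\big).\tag{14}$$

Finally, Lemma 3.1, (13) and (14) give

$$c\gamma^3X+2B\le2\eta_1F_0+3\ell X+2\sqrt{\mathcal NX}+\frac C{\gamma^3}\big(\Gamma^2\ell^2X+\ell B+\ell\eta_1F_0+\mathcal N\big)+\frac C\gamma\|\mathbf d^0\|^2.$$

Use $2\sqrt{\mathcal NX}\le\frac c4\gamma^3X+C\gamma^{-3}\mathcal N$. If $\ell\le c_0\gamma^3/\Gamma$ with $c_0$ small enough, the multiples of $X$ and $B$ on the right are at most half of those on the left. This proves the bound with some absolute $C_0$. Decreasing $c_0$ further preserves the bound and ensures $18C_0c_0^2\le1$. ∎

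### B.3 Proof of Theorem 3.3

Take expectations in Lemma 3.2. They are finite, because only finitely many sample paths occur up to time $T$. By Lemma A.4 and $9C_0c_0^2\le\frac12$, the error term is at most half of the left side. Hence

$$\mathbb E\sum_{t=0}^T\|\mathbf d^t\|^2\le2C_0\big(\gamma^{-3}\eta F(\mathbf x^0)+\gamma^{-4}\|\mathbf d^0\|^2\big).$$

Now apply (5), Lemma A.4 and $L\le1/\eta$, and let $T\to\infty$. ∎

### B.4 Proof of Theorem 3.5

In this proof, $A$ denotes constants that depend only on the parameters listed in part (a). Fix $T$ and define

$$v_\star=\frac{L\log_2(1/\gamma)}{c_0\gamma^3},\qquad\tau=\min\big\{T,\ \inf\{t\ge0:v_{t+1}\ge v_\star\}\big\},$$

$$\mathcal E_k=\sum_{t=1}^k\|\boldsymbol\nu^t\|^2,\qquad\Phi_t=\eta_{t+1}F(\mathbf x^t).$$

Since $v_{t+1}$ is $\mathcal F_t$-measurable, $\tau$ is a stopping time.

First, we control the run up to time $\tau$. If $\tau\ge1$, then $\underline v^2\prod_{t=1}^{\tau-1}(1+\alpha\|\mathbf d^t\|^2)=v_\tau^2<v_\star^2$. Thus, in all cases,

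$$\sum_{t=0}^{\tau-1}\|\mathbf d^t\|^2\le A.\tag{15}$$

Comparing $\mathbf x^t$ with $\mathbf x^{t-1}$ in the proximal problem gives

$$\tfrac12\|\mathbf d^t\|^2\le\eta_t\big(h(\mathbf x^{t-1})-h(\mathbf x^t)\big)+\langle\sigma\mathbf d^{t-1}+\mathbf u^t,\mathbf d^t\rangle.$$

Combining this with (4) and $\eta_{t+1}\le\eta_t\le1/\underline v$ yields

$$\Phi_t\le\Phi_{t-1}+A\big(\|\mathbf d^t\|^2+\|\mathbf d^{t-1}\|^2+\|\boldsymbol\nu^t\|^2\big).\tag{16}$$

Combining it instead with $0\le h\le F$ and $\|\nabla f\|^2\le2LF$ yields

$$\|\mathbf d^t\|^2\le A\big(\Phi_{t-1}+\|\mathbf d^{t-1}\|^2+\|\boldsymbol\nu^t\|^2\big).\tag{17}$$

Sum (16) up to $\tau-1$ using (15). Then apply (17) and (16) at $t=\tau$. This gives

$$\Phi_\tau+\|\mathbf d^\tau\|^2\le A(1+\mathcal E_\tau),$$

which also holds trivially when $\tau=0$.

Second, if $\tau<T$, apply Lemma 3.2 to the run started at $(\mathbf x^{\tau-1},\mathbf x^\tau)$. Its stepsizes are nonincreasing and at most $1/v_\star$. Whether or not $\tau<T$, we conclude that

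$$\sum_{t=0}^T\|\mathbf d^t\|^2\le A(1+\mathcal E_\tau)+\frac{\mathcal E_T}{18L^2}.$$

By Lemma A.4 and (15), $\mathbb E\,\mathcal E_\tau\le A$ and $\mathbb E\,\mathcal E_T\le9L^2\,\mathbb E\sum_{t=0}^T\|\mathbf d^t\|^2$. Taking expectations and letting $T\to\infty$ gives

$$\mathbb EZ\le A,\qquad Z\triangleq\sum_{t\ge0}\|\mathbf d^t\|^2+\mathcal E_\infty.$$

Finally, $v_t\le\underline ve^{\alpha Z/2}$ for all $t$. By (5),

$$\sum_{t\ge1}\operatorname{Crit}(\mathbf x^t)^2\le C\big(1+L+\underline ve^{\alpha Z/2}\big)^2Z.$$

With full gradients $Z$ is deterministic, which proves (a). With SPIDER, Markov's inequality gives $Z\le A/p$ with probability at least $1-p$, which proves (b). ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $K=\lceil\gamma^{-2}/50\rceil$. All asymptotics are as $\gamma\to0$, uniformly in $\rho\in[\frac17,\frac13]$ and in the time indices shown.

**Part (a).** We build a periodic solution of a linear recursion with impulses. We then check that hard thresholding produces exactly those impulses.

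*Step 1: Scalar responses.* Define

$$\mu_+=\rho^{1/K},\qquad\mu_-=\frac{\sigma\mu_+}{(1+\sigma)\mu_+-\sigma},\qquad k(\rho)=\frac{(1-\mu_+)(\mu_+-\sigma)}{(1+\sigma)\mu_+-\sigma}.$$

Then $\mu_\pm$ are the roots of $\mu^2=(1-k(\rho))((1+\sigma)\mu-\sigma)$. For small $\gamma$ they lie in $(0,1)$, and

$$\mu_-=\sigma+\mathcal O(\gamma^2),\qquad\mu_+-\mu_-=\gamma+\mathcal O(\gamma^2),\qquad k(\rho)=\big(50\ln(1/\rho)+o(1)\big)\gamma^3.$$

For $M\in\{K,3K\}$, put

$$\tilde\psi_{\rho,M}(t)=\frac\gamma{\mu_+-\mu_-}\Big(\frac{\mu_+^{t+1}}{1+\mu_+^M}-\frac{\mu_-^{t+1}}{1+\mu_-^M}\Big).$$

Let $\psi_{\rho,M}$ agree with $\tilde\psi_{\rho,M}$ on $[0,M-1]$ and satisfy $\psi(t+M)=-\psi(t)$.

The sum $\tilde\psi(t)+\tilde\psi(t+M)$ equals $0$ at $t=-1$ and $\gamma$ at $t=0$. Hence $\psi(-1)=\tilde\psi(-1)$ and $\psi(M)=\tilde\psi(M)-\gamma$. It follows that, for all $t$,

$$\psi(t)=(1-k(\rho))\big((1+\sigma)\psi(t-1)-\sigma\psi(t-2)\big)+\gamma s_M(t),\tag{18}$$

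where $s_M(t)=(-1)^{t/M}$ if $M$ divides $t$, and $s_M(t)=0$ otherwise.

Since $\mu_-^{K/2}=\mathcal O(e^{-c/\gamma})$, the explicit formula gives

$$\tilde\psi(t)=\frac{\rho^{t/K}}{1+\rho^{M/K}}-\sigma^{t+1}+o(1)\qquad(0\le t\le M),\tag{19}$$

$$\tilde\psi(t)-\tilde\psi(t-1)=\begin{cases}\gamma\,(\sigma^t+o(1)),&1\le t\le2/\gamma,\\[4pt]\dfrac1K\Big(\dfrac{\rho^{t/K}\ln\rho}{1+\rho^{M/K}}+o(1)\Big),&K/2\le t\le M.\end{cases}\tag{20}$$

*Step 2: Three phases.* Index the coordinates by $i=0,1,2$. Define

$$\chi=\psi_{1/3,3K}+\tfrac13\big(\psi_{\rho,K}-\psi_{1/3,K}\big),\qquad x_i^t=(-1)^i\chi(t-iK),$$

$$\mathbf B=k(\tfrac13)\big(\mathbf I-\tfrac13\mathbf 1\mathbf 1^{\mathsf T}\big)+k(\rho)\,\tfrac13\mathbf 1\mathbf 1^{\mathsf T}.$$

Let $\Psi_i^t=(-1)^i\psi_{1/3,3K}(t-iK)$ and $w_i^t=(-1)^is_{3K}(t-iK)$. Then $\sum_iw_i^t=s_K(t)$. So $\sum_i\Psi_i^t$ and $\psi_{1/3,K}(t)$ are periodic solutions of the same stable recursion (18), and they coincide.

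Now $\mathbf x^t=\boldsymbol\Psi^t+\frac13(\psi_{\rho,K}-\psi_{1/3,K})(t)\,\mathbf 1$. Thus $\mathbf x^t$ and $\boldsymbol\Psi^t$ have the same component orthogonal to $\mathbf 1$, and $\mathbf 1^{\mathsf T}\mathbf x^t=\psi_{\rho,K}(t)$. Applying (18) to these two components gives

$$\mathbf x^t=(\mathbf I-\mathbf B)\mathbf y^t+\gamma\mathbf w^t,\qquad\mathbf y^t=(1+\sigma)\mathbf x^{t-1}-\sigma\mathbf x^{t-2}.\tag{21}$$

*Step 3: Choice of $\rho$.* By (19),

$$\chi(0)=\frac1{3(1+\rho)}-\frac27+o(1).$$

The main term changes sign on $[\frac17,\frac15]$ and vanishes only at $\frac16$. Since $\chi(0)$ is continuous in $\rho$, we can choose $\rho=\frac16+o(1)$ with $\chi(0)=0$ exactly.

*Step 4: We show that $\chi(t)>\gamma$ for $0<t<3K$.* Write $t=jK+l$ with $j\in\{0,1,2\}$ and $0\le l<K$. Then

$$\chi(t)=\tilde\psi_{1/3,3K}(jK+l)+\tfrac{(-1)^j}3\big(\tilde\psi_{\rho,K}(l)-\tilde\psi_{1/3,K}(l)\big).\tag{22}$$

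By (19), $\chi(t)=\Xi_j(l/K)-\sigma^{t+1}+o(1)$, where

$$\Xi_0(s)=\frac{5+2^{1-s}}{7\cdot3^s},\qquad\Xi_1(s)=\frac{4-2^{1-s}}{7\cdot3^s},\qquad\Xi_2(s)=\frac{2^{1-s}-1}{7\cdot3^s}.$$

We treat three ranges of $t$.

*Range $2/\gamma\le t\le5K/2$.* On $[0,1]$ we have $\Xi_0\ge\frac27>e^{-2}$ and $\Xi_1\ge\frac2{21}$. On $[0,\frac12]$ we have $\Xi_2\ge\Xi_2(\frac12)>0$. Also $\sigma^{t+1}\le e^{-2}$, and $\sigma^{t+1}=o(1)$ when $j\ge1$. Hence $\chi(t)\ge c>\gamma$.

*Range $5K/2\le t<3K$.* On $[0,1]$ we have $\Xi_2'\le-\frac{\ln2}{21}<-\frac1{40}$. By (20), the right side of (22) with $j=2$ decreases by at least $\frac1{40K}$ per step for $K/2\le l\le K$. At $l=K$ it equals $\chi(3K)+\gamma=\gamma$. Hence

$$\chi(t)\ge\gamma+\frac1{40K}.\tag{23}$$

*Range $1\le t\le2/\gamma$.* We have $\chi(0)=0$ and $\chi(-1)=-\chi(3K-1)$. By (21) and (23),

$$\chi(1)=\sigma\chi(3K-1)+\mathcal O(\gamma^3)\ge\gamma-\gamma^2+\big(\tfrac54-o(1)\big)\gamma^2>\gamma.$$

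On this range $\sigma^t\ge\frac1{16}$, so $\chi$ is increasing by (20). This completes Step 4.

*Step 5: The instance.* Choose $\vartheta$ with $\gamma<\vartheta<\min_{0<t<3K}\chi(t)$, and set

$$f(\mathbf x)=\frac1{2\eta}\mathbf x^{\mathsf T}\mathbf B\mathbf x,\qquad\lambda=\frac{\vartheta^2}{2\eta}.$$

The proximal step is hard thresholding of $\mathbf z^t=(\mathbf I-\mathbf B)\mathbf y^t$ at level $\vartheta$. By (21) and Steps 3 and 4:

- if $w_i^t=0$, then $z_i^t=x_i^t$ and $|z_i^t|>\vartheta$;
- if $w_i^t\neq0$, then $x_i^t=0$ and $|z_i^t|=\gamma<\vartheta$.

So $(\mathbf x^t)$ is a run of Algorithm 1 with period $6K$, and no ties occur. For small $\gamma$ we have $\|\mathbf B\|=(50\ln6+o(1))\gamma^3\le90\gamma^3$, so $f$ is $L$-smooth. Its condition number tends to $\ln6/\ln3<2$.

For a support regularizer, every element of $\partial h(\mathbf x)$ vanishes on $\operatorname{supp}\mathbf x$. Hence

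$$\operatorname{Crit}(\mathbf x^t)\ge\frac{\langle\nabla f(\mathbf x^t),\mathbf x^t\rangle}{\|\mathbf x^t\|}>0.$$

By periodicity, the infimum over $t$ is positive.

**Part (b).** Stack $K$ shifted copies $(\mathbf x^t,\mathbf x^{t-1},\dots,\mathbf x^{t-K+1})\in\mathbb R^{3K}$, and take the sum of $K$ copies of $f$. At each time, exactly one coordinate receives an impulse. Before projection, it has the strictly smallest magnitude. The stacked sequence is therefore a run for the constraint $\|\mathbf x\|_0\le3K-1$. The bound on $\operatorname{Crit}$ follows as in Step 5.

**Part (c).** Keep the orbit of Part (a). Let $L'=5\gamma^3/\eta$, and choose $R>\max_t(\|\mathbf x^t\|+\|\mathbf y^t\|)$. Choose a unit vector $\mathbf a$ and $s\ge0$ with

$$\eta L's\,\mathbf a=(\mathbf I-\mathbf B)(\mathbf x^0-\mathbf y^1).$$

Add one coordinate $\zeta$ and define

$$\tilde f(\mathbf x,\zeta)=f(\mathbf x)+\tfrac{L'}2\big(\zeta+\langle\mathbf a,\mathbf x\rangle-R\big)_+^2,\qquad\tilde h(\mathbf x,\zeta)=\lambda\|\mathbf x\|_0+\lambda'1_{\zeta\ne0}.$$

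The function $\tilde f$ is convex and $(100\gamma^3/\eta)$-smooth.

Start from rest at $(\mathbf x^0,\zeta^0)$, where $\zeta^0=R+s-\langle\mathbf a,\mathbf x^0\rangle>0$. The first gradient step sends the $\mathbf x$-block to $(\mathbf I-\mathbf B)\mathbf y^1$, which is thresholded to $\mathbf x^1$.

For large $\lambda'$, the coordinate $\zeta$ is set to zero at the first two steps. From the second step on, its extrapolated value is nonpositive, so the added term is inactive and $\zeta$ stays at zero. The run therefore follows the cycle of Part (a). ∎

### C.2 Proof of Proposition 4.4

Identify $\mathbb R^2$ with $\mathbb C$. Let $\omega=2\pi/m$, and let $\mathcal P$ be the set of vertices $p_j=e^{\mathrm ij\omega}$ of a regular $m$-gon. Extrapolation from $(p_{j-1},p_j)$ gives the point $p_j(1+\sigma-\sigma e^{-\mathrm i\omega})$. As $m\to\infty$, its argument relative to $p_j$ is $(\sigma+o(1))\omega$. Since $\frac12<\sigma<1$, we can fix $m$ so that its unique nearest vertex is $p_{j+1}$.

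Let $s=|p_1-p_0|$, and put

$$R=1+\frac1{\gamma\underline v}\sum_{t\ge0}(1+\alpha s^2)^{-t/2}.$$

Take $f(\mathbf x)=\sqrt{1+x_3^2}$, and let $h$ be the indicator of $\mathcal P\times[-2R,2R]$. Start at $\mathbf x^{-1}=(p_{-1},R)$ and $\mathbf x^0=(p_0,R)$.

The first two coordinates circle the polygon forever, whatever the stepsizes. Hence $\|\mathbf d^t\|\ge s$ for all $t$, and $\sum_t\eta_t\le\gamma(R-1)$.

Since $\|\nabla f\|\le1$, the third coordinate travels at most $\sum_t\eta_t/\gamma\le R-1$. It therefore stays in $[1,2R-1]$, where its constraint is inactive and $\partial f/\partial x_3\ge1/\sqrt2$. Thus $\operatorname{Crit}(\mathbf x^t)\ge1/\sqrt2$ for all $t$. ∎
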